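# Exact Gaussian Thresholds for Difference-of-Norms Sparse Reconstruction with Unimodal Amplitudes and Moderate Trimming

Claude

*Autonomous unpublished manuscript*

***Abstract*—We count the Gaussian measurements that the nonconvex models $l_1$-$\epsilon l_{\sigma_q}$ (the trimmed lasso) and $l_1$-$\epsilon l_r$ need to recover a $k$-sparse signal of length $n$. We take $k$ proportional to $n$ and independent magnitudes with a common nonincreasing density. If $q/k$ has a limit in $(0,1/5]$, global minimization of $l_1$-$\epsilon l_{\sigma_q}$ needs on average only $O(1)$ more measurements than a linear program that is told where the $q$ largest entries are. This gives its exact phase transition, strictly below that of basis pursuit. For everywhere positive densities and sufficiently small $q/k$, the DC algorithm attains the same count from every starting point. For $l_1$-$\epsilon l_r$, with a bounded density of finite $r$th moment, the golden ratio is a critical value of $r$. Above it, with probability tending to one, the measurement that makes the signal stationary also makes it the only stationary point. Below it, the expected delay between stationarity and global optimality diverges. The main tool is a sharp form of Gordon's escape theorem, in expectation, for arbitrary closed cones.**

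***Index Terms*—compressed sensing, difference of convex norms, trimmed lasso, phase transition, statistical dimension, q-term shrinkage operator**

## I. Introduction

Sparse reconstruction asks for a vector $x\in\mathbb R^n$ with $k$ nonzero entries, given $m<n$ linear measurements $b=Ax$. Minimizing the number of nonzeros is intractable in general, and the usual substitute is basis pursuit,

$$(l_1)\quad \min_z\{\|z\|_1: Az=b\}.$$

For Gaussian $A$ its performance is known exactly. Recovery switches from failure to success along the Donoho–Tanner curve [6], [15], and there is a similar theory for every convex penalty [2], [4].

Wang [18] proposed to subtract a second norm $N$ from the $l_1$ norm:

$$\min_z\{F(z):=\|z\|_1-\epsilon N(z): Az=b\},\qquad \epsilon\in(0,1].\tag{1}$$

In model $(P_{\sigma_q})$, $N(z)=\|z\|_{\sigma_q}$ is the sum of the $q$ largest magnitudes. In model $(P_r)$, $N(z)=\|z\|_r$ with $1<r<\infty$. That paper gave two algorithms whose limit points are stationary, and its simulations indicated that both models need fewer measurements than $(l_1)$. It left open how many they need, and whether a stationary point is the signal.

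Both models have been studied widely. The first is also called two-level $l_1$ or the trimmed lasso [3], [8], [10], and has recovery guarantees in [1], [20]. For the second with $r=2$, see [9], [19]. Tran and Webster [17] showed that the null space property suffices for uniform recovery by such penalties. These are sufficient conditions and do not locate a transition. For other nonconvex methods there are one-sided bounds [11], [16], and analyses by the replica method or state evolution [13], [21]. We know of no published proof of an exact transition for the global minimizer of $(P_{\sigma_q})$ with $q/k$ bounded away from $0$ and $1$.

We reveal the measurements one at a time. Let $A_m$ consist of the first $m$ rows of an infinite standard Gaussian matrix independent of $x$. A feasible $z$ is *stationary* if $\partial\|z\|_1-\epsilon\,\partial N(z)$ meets the row space of $A$. Define

- $M_{\rm st}$, the first $m$ for which $x$ is a stationary point of (1);
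- $M_{\rm gl}$, the first $m$ for which $x$ is the unique global minimizer of (1);
- $M_{\rm bp}$, the first $m$ for which $x$ is the unique minimizer of $(l_1)$.

Each property persists as $m$ grows, and $M_{\rm st}\le M_{\rm gl}$. We fix $\epsilon$, let $n\to\infty$, and use the following signal model.

**(U)** $k/n\to\rho\in(0,1)$. The support $S$ and the signs of $x$ are arbitrary. The nonzero magnitudes are independent, with a common nonincreasing density $p$ on $(0,\infty)$.

This includes the Gaussian amplitudes used in [18], as well as Laplace, Student and uniform amplitudes.

Our main result is that $\mathbb E(M_{\rm gl}-M_{\rm st})=O(1)$ for $(P_{\sigma_q})$, under (U), whenever $q/k\to\gamma\in(0,1/5]$. Since $\mathbb EM_{\rm st}$ is explicit, this determines the mean sample complexity of the nonconvex program within a bounded number of measurements. Under further assumptions on $p$, we obtain the same precision for the DC algorithm when $q/k$ is small, and an exact coincidence of thresholds for $(P_r)$ when $r>(1+\sqrt5)/2$.

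Section II treats $(P_{\sigma_q})$ and Section III treats $(P_r)$. Section IV compares the models and Section V concludes. All proofs are in Section VI.

## II. Difference of $l_1$ and $l_{\sigma_q}$ norms

### A. Exact recovery analysis

Let $Z\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,I_n)$. For a closed cone $D\subset\mathbb R^n$, not necessarily convex, put

$$M(D)=\min\{m: D\cap\ker A_m=\{0\}\},\qquad H_D(\xi)=\max_{u\in D,\ \|u\|_2\le1}\langle\xi,u\rangle,\qquad \delta(D)=\mathbb EH_D(\xi)^2 .$$

For convex $D$, $\delta(D)$ is the statistical dimension of [2]. Gordon's theorem [7] bounds $M(D)$ by $\delta(D)$ up to an error of order $\sqrt{\delta(D)}$. In expectation this error can be removed.

*Theorem 2.1:* Every closed cone $D$ satisfies

$$\mathbb EM(D)\le\delta(D)+\tfrac12 .$$

Equality holds if $D$ is convex and is not a subspace.

The equality case also follows from the conic Crofton formula [2]. What we need is the inequality for nonconvex cones, with the same constant. It allows a nonconvex cone to be compared with a convex one without any loss.

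The convex cone in this comparison describes stationarity. For $w\ne0$ supported on $S$, where $1\le k<n$, set

$$f_w(h)=\langle w,h\rangle+\|h_{S^c}\|_1,\qquad K_w=\{h:f_w(h)\le0\},$$

$$\Delta(\kappa)=k+\min_{\tau\ge0}\big\{\kappa\tau^2+(n-k)\,\mathbb E(|Z|-\tau)_+^2\big\}.\tag{2}$$

The next statement is the standard computation of [2], [15], with a bounded error.

*Proposition 2.2:* With $\kappa=\|w\|_2^2$ we have $\Delta(\kappa)-3\le\delta(K_w)\le\Delta(\kappa)$. In either model, if $N$ is differentiable at $x$ and $w=\operatorname{sign}(x)-\epsilon\nabla N(x)\neq0$, then $M_{\rm st}=M(K_w)$ almost surely.

In particular, $M_{\rm bp}=M(K_{\operatorname{sign}(x)})$ has mean $\Delta(k)+O(1)$.

For $(P_{\sigma_q})$ under (U), let $T$ index the $q$ largest magnitudes. Then $\kappa=k-(2\epsilon-\epsilon^2)q$, and $K_w$ is the descent cone of the *oracle program*

$$\min_z\{(1-\epsilon)\|z_T\|_1+\|z_{T^c}\|_1:Az=b\}.\tag{3}$$

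Model $(P_{\sigma_q})$ minimizes (3) over all $\binom nq$ choices of $T$. The main theorem says that these exponentially many competitors cost only a bounded number of measurements.

*Theorem 2.3:* Assume (U), $\epsilon\in(0,1]$ and $q/k\to\gamma\in(0,1/5]$. Then for $(P_{\sigma_q})$,

$$\limsup_{n\to\infty}\mathbb E(M_{\rm gl}-M_{\rm st})\le C(\rho,\gamma,\epsilon)<\infty ,$$

with a constant independent of $p$. Consequently,

$$\mathbb EM_{\rm gl}=\Delta\big(k-(2\epsilon-\epsilon^2)q\big)+O(1),$$

and $M_{\rm gl}/n$ converges in probability to

$$\rho+\min_{\tau\ge0}\Big\{\rho\big(1-\gamma(2\epsilon-\epsilon^2)\big)\tau^2+(1-\rho)\,\mathbb E(|Z|-\tau)_+^2\Big\}.\tag{4}$$

At $\gamma=0$, (4) is the Donoho–Tanner curve. It decreases strictly in $\gamma$ and in $\epsilon$, and it does not depend on the amplitude law.

### B. Algorithm framework and convergence result

The following standard scheme applies to both models.

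**DC algorithm:**

1. **Start:** Choose any feasible $z^0$.
2. **For** $j=0,1,\dots$, choose $g^j\in\partial N(z^j)$ and solve the linear program
$$z^{j+1}\in\operatorname*{Arg\,min}_z\{\|z\|_1-\epsilon\langle g^j,z\rangle:Az=b\}.$$

Let $M_{\rm al}$ be the least $m$ from which on all of the following hold.

- **(a)** $x$ is the unique global minimizer and the only stationary point of (1).
- **(b)** Every run of the DC algorithm satisfies $\|z^j-x\|_2\le2n^{5/2}3^{-j}\|z^0-x\|_2$ and reaches $x$ in finitely many steps.
- **(c)** For every $\mu>0$, all stationary points of $\frac12\|Az-b\|_2^2+\mu F(z)$ lie within distance $C_{A,x}\,\mu$ of $x$.

Property (c) covers the limit points of the algorithms PGGS (with fixed $q$) and MajorP of [18]. Clearly $M_{\rm st}\le M_{\rm gl}\le M_{\rm al}$.

*Theorem 2.4:* Assume (U) with $p>0$ on $(0,\infty)$. There is $\gamma_0=\gamma_0(p,\rho)>0$ such that, for $(P_{\sigma_q})$ with $1\le q\le\gamma_0k$,

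$$\mathbb E(M_{\rm al}-M_{\rm st})=O(1).$$

If $q=o(k)$, this expectation tends to $0$, so that $\mathbb P(M_{\rm st}=M_{\rm gl}=M_{\rm al})\to1$.

### C. Choice of $q$

We do not claim that $1/5$ is optimal. However, Theorem 2.3 needs some restriction on $q$ and some restriction on the magnitudes.

*Proposition 2.5:* Let $k/n\to\rho\in(0,1)$ and $q/k\to\gamma\in(0,1)$. In each case below there is $c>0$ such that the stated inequality holds with probability tending to one.

1. Under (U) with $p$ bounded, $\epsilon=1$ and $\gamma$ sufficiently close to $1$, we have $M_{\rm gl}\ge M_{\rm st}+cn$.
2. If all nonzero magnitudes are equal and $\gamma$ is sufficiently small, then $M_{\rm gl}\ge M_{\rm bp}+cn$.

Thus a choice of $q$ that saves order $n$ measurements on Gaussian amplitudes can lose order $n$ measurements on equal magnitudes.

## III. Difference of $l_1$ and $l_r$ norms ($r>1$)

It is suggested in [18] that $r$ close to $1$ gives the best model. But as $r$ decreases, $\|\cdot\|_r$ also becomes less smooth in the coordinates where $x$ vanishes. This creates better feasible points near a stationary $x$, and the effect begins at an exact value of $r$.

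*Theorem 3.1:* Assume (U) with $p$ bounded and of finite $r$th moment. Let $r_*=(1+\sqrt5)/2$, and consider $(P_r)$.

1. If $r>r_*$, then
$$\mathbb E(M_{\rm al}-M_{\rm st})=O\big(n^{1/r-\min(r-1,1)}\big)\to0 .$$
Hence $\mathbb P(M_{\rm st}=M_{\rm gl}=M_{\rm al})\to1$.
2. If $1<r<r_*$, put $e_r=1+1/r-r>0$. There are $c,C>0$ such that, for large $n$,
$$c\,n^{e_r}(\log n)^{1-r}\le\mathbb E(M_{\rm gl}-M_{\rm st})\le\mathbb E(M_{\rm al}-M_{\rm st})\le Cn^{e_r/(2-r)} .$$

Part 1 includes $l_1$-$l_2$. With one measurement fewer than $M_{\rm st}$, the signal is not even a fixed point of the DC algorithm. With $M_{\rm st}$ measurements, with high probability, every run ends at the signal.

## IV. Overall comparison

We evaluate the formulas in the setting of [18], with $\rho=1/24$, $\epsilon=0.9$ and Gaussian amplitudes. No simulation is involved.

| Model | Expected number of measurements |
|---|---|
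| $(l_1)$ | about $4.3k$ |
| $(P_{\sigma_q})$, $q=k/5$ | about $3.85k$ |
| $(P_{\sigma_1})$ | that of $(l_1)$, up to $O(1)$ |
| $(P_r)$ | that of $(l_1)$, less a term of order $k^{1/r}$ |

For the last row, let $g=\nabla\|x\|_r$. Then $k-\kappa=2\epsilon\|g\|_1-\epsilon^2\|g\|_2^2$ lies between $\epsilon\|g\|_1$ and $2\epsilon\|g\|_1$. The mean of $\|g\|_1\le k^{1/r}$ has order $k^{1/r}$, by the law of large numbers. The delays in Theorem 3.1 are $o(k^{1/r})$, and the proof gives a delay $O(1)$ at $r=r_*$. So a smaller $r$ saves more, but no fixed $r$ moves the limiting curve.

## V. Conclusion

For proportional sparsity, nonincreasing magnitude densities and $q/k\to\gamma\in(0,1/5]$, the model $l_1$-$\epsilon l_{\sigma_q}$ matches the oracle program up to $O(1)$ Gaussian measurements on average. For $l_1$-$\epsilon l_r$, under the assumptions of Theorem 3.1, the expected gap between stationarity and global recovery vanishes above the golden ratio and diverges below it.

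The algorithmic result for $(P_{\sigma_q})$ is proved only for positive densities and an unspecified small $\gamma_0$. The largest admissible $\gamma$, noisy measurements, and the adaptive choice of $q$ in [18] are not settled here.

## VI. Proofs

Changing the signs of columns, we assume $x\ge0$. The vector $\xi$ is independent of $x$. The letters $c,C$ denote positive constants independent of $n$. We call an event *typical* if its probability is $1-O(n^{-4})$. Maximizing along each ray gives

$$H_D(\xi)^2=\sup_{u\in D}\{2\langle\xi,u\rangle-\|u\|_2^2\}\le\|\xi\|_2^2,\tag{5}$$

and the supremum may be restricted to $\|u\|_2\le\|\xi\|_2$. By Cauchy–Schwarz, the complement of a typical event contributes $O(1/n)$ to $\mathbb EH_D^2$.

We also use [2, Theorem I]. For a closed convex cone $K$ and $\eta\in(0,1)$, with probability at least $1-2\eta$,

$$|M(K)-\delta(K)|\le1+\sqrt{8n\log(4/\eta)} .\tag{6}$$

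**Proof of Theorem 2.1**

Let $D\neq\{0\}$, let $\Sigma$ be its set of unit vectors, and write $H=H_D$. Let $a$ be an independent copy of $\xi$, and consider the planar convex set

$$\mathcal K=\operatorname{conv}\{(\langle\xi,u\rangle,\langle a,u\rangle):u\in\Sigma\cup\{0\}\}.$$

Its support function is $h(\theta)=H(\xi\cos\theta+a\sin\theta)$. Let $\varrho(\theta)$ be its radial function. The two classical expressions for its area [14] give

$$\int_0^{2\pi}\varrho^2\,d\theta=\int_0^{2\pi}(h^2-h'^2)\,d\theta .$$

The law of $\mathcal K$ is rotation invariant, and $h'(0)=\langle\nabla H(\xi),a\rangle$ almost surely. Where it exists, $\nabla H(\xi)$ is the unique maximizer of $\langle\xi,\cdot\rangle$ on $\Sigma\cup\{0\}$. It is a unit vector if $H(\xi)>0$ and is zero otherwise. Since $H_{D\cap a^\perp}(\xi)\le\varrho(0)$, taking expectations gives

$$\mathbb E\,\delta(D\cap a^\perp)\le\mathbb E\varrho(0)^2=\delta(D)-1+\mathbb P(H(a)=0).\tag{7}$$

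If $H(a)=0$ and $H$ is differentiable at $a$, then $\langle a,u\rangle<0$ on all of $\Sigma$. The same holds for $-a$, on a disjoint event. Hence

$$2\,\mathbb P(H(a)=0)\le\mathbb P(D\cap a^\perp=\{0\}).\tag{8}$$

Put $\bar\delta(D)=\delta(D)+\frac12\mathbf 1\{D\ne\{0\}\}$. By (7) and (8), $\mathbb E\bar\delta(D\cap a^\perp)\le\bar\delta(D)-1$. Apply this conditionally to $D_m=D\cap\ker A_m$ and sum over $m$:

$$\mathbb EM(D)=\sum_{m\ge0}\mathbb P(D_m\ne\{0\})\le\bar\delta(D).$$

Now let $D$ be convex and not a subspace. Then $\operatorname{conv}(\Sigma\cup\{0\})\subset D$, so (7) is an equality. The set $\Sigma$ is connected, so if it misses $a^\perp$ it lies on one side of it. Thus (8) is an equality too.

Finally, $D\cap a^\perp$ is almost surely either $\{0\}$ or again not a subspace. This is clear if $D$ is pointed. Otherwise, take $u\in D$ outside the lineality space, and add an element of that space to move $u$ into $a^\perp$. So equality holds at every step. □

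**Proof of Proposition 2.2**

The polar cone of $K_w$ is $\bigcup_{\lambda\ge0}\lambda(w+[-1,1]^{S^c})$. Therefore $H_{K_w}^2=\min_{\lambda\ge0}J(\lambda)$, where

$$J(\lambda)=\|\xi_S-\lambda w\|_2^2+\sum_{i\notin S}(|\xi_i|-\lambda)_+^2 .$$

Let $\hat\tau$ minimize $J$, let $\tau$ be the minimizer in (2), and put $X=(|Z|-\tau)_+$. Then $\mathbb EJ(\tau)=\Delta(\kappa)$ and

$$\kappa\tau=(n-k)\mathbb EX .\tag{9}$$

Gaussian integration by parts gives $\tau\mathbb EX^2\le\mathbb E|Z|X^2=2\mathbb EX$, so $(n-k)\mathbb EX^2\le2\kappa$. Thus $J'(\tau)$ has mean zero and variance at most $12\kappa$. Since $J''\ge2\kappa$,

$$J(\tau)-\frac{J'(\tau)^2}{4\kappa}\le J(\hat\tau)\le J(\tau),\qquad|\hat\tau-\tau|\le\frac{|J'(\tau)|}{2\kappa}.\tag{10}$$

Taking expectations proves the first claim.

Stationarity of $x$ means that $f_w\ge0$ on $\ker A$, so $M_{\rm st}\le M(K_w)$. Almost surely stationarity forces $m\ge k$, because otherwise some kernel vector supported on $S$ is not orthogonal to $w$. Then every nonzero $h\in\ker A$ has $h_{S^c}\ne0$, and for $\theta\in(0,1)$,

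$$f_{\theta w}(h)=\theta f_w(h)+(1-\theta)\|h_{S^c}\|_1>0 .$$

So $M(K_{\theta w})\le M_{\rm st}$. As $\theta\uparrow1$, dominated convergence gives $\delta(K_{\theta w})\to\delta(K_w)$. By Theorem 2.1, $\mathbb EM_{\rm st}=\mathbb EM(K_w)$, which proves the second claim. □

We record three consequences. First, for every closed cone $D$ depending only on $x$,

$$\mathbb E\big(M(D)-M_{\rm st}\big)\le\mathbb E\big(H_D^2-H_{K_w}^2\big).\tag{11}$$

Second, suppose that $k/n\to\rho$ and $k/2\le\kappa\le4k$. By (9), $\tau$ stays between two positive constants, and $\Delta'(\kappa)=\tau^2$. Moreover $J'(\tau)$ is a $C\sqrt n$-Lipschitz function of $\xi$. By (10) and Gaussian concentration, $\{|\hat\tau-\tau|\le\eta\}$ is typical for every fixed $\eta>0$.

Third, let $u^*$ be the projection of $\xi$ on $K_w$. Then $u^*_S=\xi_S-\hat\tau w$, and $|u_i^*|\le|\xi_i|$ off $S$. By strong concavity, for all $u$,

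$$2\langle\xi,u\rangle-\|u\|_2^2-2\hat\tau f_w(u)\le H_{K_w}^2-\|u-u^*\|_2^2 .\tag{12}$$

**A scalar inequality**

Let $U$ and $V$ be uniform on $[0,1]$ and $[-1,1]$, with $U,V,Z$ independent. Let $\varphi$ be the standard normal density, and define

$$\omega_\lambda(y)=\mathbb E|y+\lambda V|-y=2\,\mathbb E(-y-\lambda V)_+,$$

$$\psi_j(t)=\frac{\mathbb E(Z-t)_+^j}{j!}=\varphi(t)\int_0^\infty\frac{v^j}{j!}e^{-tv-v^2/2}dv,\qquad j=1,2 .$$

The function $\omega_\lambda(y)$ is nonnegative, nonincreasing in $y$ and nondecreasing in $\lambda$. The integral shows that $\psi_j/\varphi$ decreases, and that $t^3\psi_2(t)/\varphi(t)$ increases for $t>0$. Also $\psi_2'=-\psi_1$ and

$$\psi_2(t)=\tfrac12\big[(1+t^2)\mathbb P(Z>t)-t\varphi(t)\big],\qquad\psi_2(t)+\psi_2(-t)=\tfrac12(1+t^2).$$

*Lemma 6.1:* Let $0<\gamma\le1/5$, $0<\epsilon\le1$ and $\nu>0$. Let $\tau>0$ solve $2\nu\psi_1(\tau)=(1-\gamma(2\epsilon-\epsilon^2))\tau$, and put $s=\sqrt{1+\tau^2/3}$. For $t\ge0$ set $\bar t=t/(1-\gamma)$, $\theta=\max\{t,5s/2\}$ and

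$$\bar G(t)=(1-\gamma)\,\mathbb E\,\omega_\tau(tU+Z),$$

$$\bar L(t)=\mathbb E(|\bar tU+Z|-\theta)_++\gamma\Big(\theta-\frac{t+\bar t}2\Big)+2\nu\psi_1(\theta).$$

Then $\epsilon\bar L(t)<\bar G(t)$ for all $t\ge0$.

*Proof:* *Step 1: a lower bound on $\bar G$.* Put $W=Z+\tau V$, so that $\mathbb EW^2=s^2$. For $v\geq 0$ we have $\mathbb E\omega_\tau(v+Z)=\mathbb E(|W|-v)_+$. Integrating over $[0,t]$ gives

$$\bar t\,\bar G(t)=\tfrac12\big[s^2-\mathbb E(|W|-t)_+^2\big].\tag{13}$$

The even function $\chi(v)=\mathbb E(|v+Z|-t)_+^2$ has second derivative $2\,\mathbb P(|v+Z|>t)$, which is nondecreasing for $v\ge0$. So $\chi'(v)/v$ is nondecreasing, and $\chi$ is a convex function of $v^2$.

The variables $|Z|/\sqrt3$ and $|V|$ have equal second moments, and the difference of their densities has the sign pattern $+,-,+$. Subtract from $\chi(\tau v)$ the affine function of $v^2$ that agrees with it at the two crossings. The remainder has the same sign pattern, so $\mathbb E\chi(\tau V)\le\mathbb E\chi(\tau Z/\sqrt3)$. Hence $\mathbb E(|W|-t)_+^2\le\mathbb E(s|Z|-t)_+^2$, and

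$$\bar t\,\bar G(t)\ge s^2\big[\tfrac12-2\psi_2(t/s)\big].$$

*Step 2: an upper bound on $\epsilon\bar L$.* The first two terms of $\bar L$ have a nonnegative sum, because $(|y|-\theta)_+\ge(y-\theta)\mathbf 1\{U>1-\gamma\}$. So we may drop the factor $\epsilon$ in front of them. By Jensen's inequality, replacing $Z$ by $sZ$ increases the first term, which becomes

$$\frac{s^2}{\bar t}\Big[\psi_2\Big(\frac{\theta-\bar t}s\Big)-\psi_2\Big(\frac{\theta+\bar t}s\Big)\Big].$$

For the third term, note that $\epsilon(1-\gamma(2\epsilon-\epsilon^2))$ increases with $\epsilon$, and that $\theta\ge5s/2>\tau$. Therefore

$$2\epsilon\nu\psi_1(\theta)\le(1-\gamma)\tau e^{-(\theta^2-\tau^2)/2}\le(1-\gamma)\,\tau e^{-13\tau^2/24}e^{-\theta^2/(2s^2)}\le0.59(1-\gamma)\,s\,e^{-\theta^2/(2s^2)} .$$

*Step 3: removal of the parameters.* From now on measure $t,\bar t,\theta$ in units of $s$, so that $\theta=\max\{t,5/2\}$. Steps 1 and 2 and the identity for $\psi_2(t)+\psi_2(-t)$ give $\bar G-\epsilon\bar L\ge s\,\Theta(t)/\bar t$, where

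$$\Theta(t)=\psi_2(\bar t-\theta)+\psi_2(\bar t+\theta)-2\psi_2(t)-\tfrac12(\theta-t)^2-0.59\,t\,e^{-\theta^2/2}.$$

This decreases in $\bar t$, so we may take $\bar t=5t/4$. It remains to show that this single function is positive for $t>0$, and that $\Theta(t)/t$ is bounded away from zero near $0$.

*Step 4: $0\le t\le5/2$.* Here $\Theta(0)=0$ and $\Theta''\le\frac{25}{16}-1=\frac9{16}$. Moreover,

$$\Theta(t)\ge\tfrac12-2\psi_2(t)-\psi_2\big(\tfrac52-\tfrac54t\big)-0.651\,t+\tfrac9{32}t^2 .$$

Standard normal tables give the following bounds.

| $t$ | 0.2 | 0.4 | 0.8 | 1.2 | 2 | 2.5 |
|---|---|---|---|---|---|---|
| $\psi_2(t)\le$ | 0.1797 | 0.1263 | 0.0579 | 0.0239 | 0.0029 | 0.0007 |
| $\psi_2(\frac52-\frac54t)\le$ | 0.0014 | 0.0029 | 0.0115 | 0.0377 | 0.25 | 0.6130 |
| $\Theta(t)\ge$ | 0.020 | 0.029 | 0.031 | 0.038 | 0.067 | 0.015 |

On an interval $[t_0,t_1]$, the function $\Theta$ is at least its linear interpolant minus $\frac9{32}(t-t_0)(t_1-t)$. So it is positive inside the interval whenever

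$$\sqrt{\Theta(t_0)}+\sqrt{\Theta(t_1)}>0.531\,(t_1-t_0).$$

This holds on all six intervals, starting with $[0,0.2]$. On that first interval the same bound gives $\Theta(t)\ge0.04t$.

*Step 5: $t\ge5/2$.* It suffices to show that

$$\frac{2\psi_2(t)+0.59\,te^{-t^2/2}}{\psi_2(t/4)}<1 .$$

At $t=5/2$ the ratio is below $0.067/0.082$. By the monotonicity properties of $\psi_2/\varphi$, it equals $t^4e^{-15t^2/32}$ times a positive decreasing function. Both factors decrease for $t\ge5/2$. □

**Proof of Theorem 2.3**

Bounding a descent cone through a denoising problem is a familiar idea [5], [15], [16]. Here the denoiser is Wang's $q$-term shrinkage operator, and (11) makes the comparison lossless.

Let $\tau$ be as in Lemma 6.1 with $\nu=(1-\rho)/\rho$. By (9), it is the limit of the minimizer in (2). Fix a small $\eta>0$ and put $\tau_\pm=(1\pm\eta)\tau$. The event $\tau_-\le\hat\tau\le\tau_+$ is typical.

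*Step 1: a deterministic bound.* Let $D$ be the closed cone generated by $\{h:F(x+h)\le F(x)\}$. Then $M_{\rm gl}\le M(D)$.

Let $x_*$ be the $(q+1)$th largest entry of $x$, let $i_*$ be its index, and put $v=x/x_*$. By homogeneity, $D$ is the closure of the set of $u$ such that $F(tv+u)\le F(tv)$ for some $t>0$. For such $u$ and $t$, put $y=tv+\xi$. Then

$$2\langle\xi,u\rangle-\|u\|_2^2\le\|\xi\|_2^2+2\hat\tau F(tv)-2\min_z\big\{\tfrac12\|z-y\|_2^2+\hat\tau F(z)\big\}.\tag{14}$$

As in [18, Proposition 2.4], minimize first over $z$ and then over the set of $q$ discounted indices. The minimum equals

$$\sum_{i=1}^n\int_0^{\hat\tau}(|y_i|-\lambda)_+d\lambda-\max_{|I|=q}\sum_{i\in I}\int_{(1-\epsilon)\hat\tau}^{\hat\tau}(|y_i|-\lambda)_+d\lambda .\tag{15}$$

Put $S'=S\setminus(T\cup\{i_*\})$, and define a gain and a loss by

$$G(t)=\sum_{i\in S'}\omega_{\tau_-}(y_i),\qquad L(t)=\max_{|I|=q}\sum_{i\in I}\max(|y_i|,\tau_+)-\sum_{i\in T}y_i .$$

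We have $(|y|-\lambda)_+=\max(|y|,\lambda)-\lambda=\frac12(|y+\lambda|+|y-\lambda|)-\lambda$. So for $i\in S$ the first integral in (15) equals $\hat\tau y_i-\hat\tau^2/2+\hat\tau\omega_{\hat\tau}(y_i)$. For $i\notin S$ it equals $\frac12[\xi_i^2-(|\xi_i|-\hat\tau)_+^2]$. On the typical event, the maximum in (15) is at most

$$\epsilon\hat\tau\Big(L(t)+\sum_{i\in T}y_i\Big)-\tfrac12q(2\epsilon-\epsilon^2)\hat\tau^2 .$$

Since $F(tv)=\langle w,tv\rangle$, the right side of (14) is at most $J(\hat\tau)+2\hat\tau(\epsilon L(t)-G(t))$. By (5) and (11),

$$\mathbb E(M_{\rm gl}-M_{\rm st})\le2\tau_+\,\mathbb E\sup_{t\ge0}\big(\epsilon L(t)-G(t)\big)_++O(1/n).\tag{16}$$

The function $G$ is nonnegative and nonincreasing. So is $L$, because it is nonnegative, convex, and zero for large $t$.

Take $\theta=\max\{t,5s/2\}$, which exceeds $\tau_+$ for small $\eta$. Since $\max(|y_i|,\tau_+)\le\theta+(|y_i|-\theta)_+$, we have $L(t)\le\sum_{i=1}^n\ell_i$, where

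$$\ell_i=(|y_i|-\theta)_+\quad(i\notin T),\qquad\ell_i=\max(|y_i|,\theta)-y_i\quad(i\in T).$$

Here $\ell_{i_*}\le|\xi_{i_*}|$ for all $t$. Write $L_1(t)=\sum_{i\ne i_*}\ell_i$.

*Step 2: uniform magnitudes are the worst case.* Let $P$ be the distribution function of $p$. It is concave. The variable $1-P(x_*)$ is the $(q+1)$th smallest of $k$ uniform variables, so the event

$$\frac{1-P(x_*)}{P(x_*)}\ge\beta:=\frac{(1-\eta)\gamma}{1-\gamma}$$

is typical. Condition on $x_*$, $i_*$ and $T$, within this event. The remaining $v_i$ are then independent.

For $i\in S'$, $v_i$ has a nonincreasing density on $[0,1]$, so it is stochastically smaller than $U$. For $i\in T$, $v_i$ has a density on $[1,\infty)$ bounded by

$$\frac{x_*p(x_*)}{1-P(x_*)}\le\frac{P(x_*)}{1-P(x_*)}\le\frac1\beta,$$

so it is stochastically larger than $1+\beta U$.

Now $\ell_i$ is stochastically increasing in $v_i$ for $i\in S'$, and nonincreasing in $v_i$ for $i\in T$. Each term of $G$ is nonincreasing in $v_i$. Let $\tilde L(t)$ and $\tilde G(t)$ be the sums $L_1(t)$ and $G(t)$ with independent $v_i$ drawn from these two uniform laws. For each $t$, $L_1(t)$ is stochastically smaller than $\tilde L(t)$, and $G(t)$ is stochastically larger than $\tilde G(t)$. The density $p$ plays no further role.

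*Step 3: the means.* Define $t^+$ by $1+t^+=(1+\eta)(1+t)$. We claim that, for small $\eta$ and large $n$,

$$\mathbb E\tilde G(t^+)-\epsilon\,\mathbb E\tilde L(t)\ge\frac{ck}{1+t}\qquad\text{for all }t\ge0.\tag{17}$$

For large $t$ we have $\theta=t$. Given $v_i$, the mean of $\ell_i$ is then $\psi_1(t|v_i-1|)+\psi_1(t(v_i+1))$. Integrating, and using $\psi_2(0)=1/4$, gives

$$\mathbb E\tilde L(t)\le\frac{k-q+q/\beta}{4t}+Cne^{-t^2/2}.$$

As in (13),

$$\mathbb E\tilde G(t^+)=\frac{k-q-1}{2t^+}\Big[1+\frac{\tau_-^2}3-\mathbb E(|Z+\tau_-V|-t^+)_+^2\Big].$$

Multiply these two right sides by $t/k$. As $t,n\to\infty$ and $\eta\to0$, they tend to $(1-\gamma)/2$ and $(1-\gamma)s^2/2$. Since $s>1$, (17) holds for $t\ge t_\infty$, where $t_\infty$ does not depend on small $\eta$ or large $n$.

On $[0,t_\infty]$, the means of $\tilde G(t^+)/k$ and $\tilde L(t)/k$ converge uniformly to the continuous functions $\bar G(t)$ and $\bar L(t)$ as $n\to\infty$ and $\eta\to0$. Lemma 6.1 gives (17) there. We now fix $\eta$.

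*Step 4: summation over scales.* When $\theta=t$,

$$\ell_i\le2\big(|\xi_i|-t|v_i-1|\big)_+,\qquad\omega_{\tau_-}(y_i)\le2\big(|\xi_i|+\tau-tv_i\big)_+ .$$

For smaller $t$, all terms are at most $2|\xi_i|+C$. So every term $X$ of $\tilde L(t)$ or $\tilde G(t^+)$ satisfies $\mathbb EX^2e^X\le C/(1+t)$.

For $|\lambda|\le1$ we have $e^{\lambda X}\le1+\lambda X+\lambda^2X^2e^X$. Cauchy–Schwarz, Step 2, independence and (17) therefore give, for $0<\lambda\le1/2$,

$$\mathbb Ee^{\lambda(\epsilon L_1(t)-G(t^+))}\le\big(\mathbb Ee^{2\lambda\epsilon\tilde L(t)}\;\mathbb Ee^{-2\lambda\tilde G(t^+)}\big)^{1/2}\le\exp\Big(\frac{(-c\lambda+C\lambda^2)k}{1+t}\Big).$$

Fixing a small $\lambda$, we obtain

$$\mathbb E\big(\epsilon L_1(t)-G(t^+)\big)_+\le Ce^{-ck/(1+t)} .$$

Let $1+t_j=(1+\eta)^j$ for $j\ge0$, and let $j_1$ be the first index with $t_j\ge k$. By the monotonicity of $L$ and $G$,

$$\sup_{t\ge0}(\epsilon L-G)_+\le|\xi_{i_*}|+L_1(t_{j_1})+\sum_{j<j_1}\big(\epsilon L_1(t_j)-G(t_{j+1})\big)_+ .$$

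The second term has bounded mean, by Step 3. The sum has bounded mean, because the numbers $k/(1+t_j)$ form a geometric progression bounded below by $1/2$. So (16) is $O(1)$. The remaining claims follow from Proposition 2.2, Theorem 2.1 and (6). □

**A reduction for the algorithmic results**

Let $g=\nabla N(x)$, and define the nonnegative convex functions

$$B(h)=\epsilon\big(N(x+h)-N(x)-\langle g,h\rangle\big),\qquad R(h)=2\sum_{i\in S}(-h_i-x_i)_+ .$$

Put $f(h)=\|x+h\|_1-\|x\|_1-\epsilon\langle g,h\rangle$. Then $f=f_w+R$ and $F(x+h)-F(x)=f(h)-B(h)$. From here on, $\tau$ is again the minimizer in (2). For $\sigma>0$ define

$$Q(\sigma)=\sup_v\Big\{\frac{8\tau}\sigma B\big(2\sigma(u^*+v)\big)-\frac12\|v\|_2^2\Big\},\qquad Y(\sigma)=\#\{i\in S:x_i\le\sigma,\ \xi_i\le-2\}.$$

Both are nondecreasing in $\sigma$. Under (U), $Y(\sigma)$ is binomial, with mean at least $cn\sigma$ for $\sigma\le1$.

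*Lemma 6.2:* Assume (U) and $\kappa\ge k/2$. There is $c_1=c_1(\rho)>0$ such that, for every typical event $\mathcal E$ on which $\tau/2\le\hat\tau\le2\tau$,

$$\mathbb E(M_{\rm al}-M_{\rm st})\le\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{\sigma>0}\big(Q(\sigma)-c_1Y(\sigma)\big)_+\Big]+O(1/n).$$

*Proof:* Let $D$ be the closed cone generated by

$$E=\{h:f(h)\le2B(2h)+n^{-2}\|h\|_2\}.$$

We first show that $M_{\rm al}\le M(D)$. Suppose that $D\cap\ker A=\{0\}$. Then $f(h)>2B(2h)\ge B(h)$ for nonzero $h\in\ker A$, so $x$ is the unique global minimizer.

Write $h^j=z^j-x$. Optimality of $z^{j+1}$ and the inclusion $\epsilon(g^j-g)\in\partial B(h^j)$ give

$$f(h^{j+1})\le\epsilon\langle g^j-g,h^{j+1}\rangle\le B(h^j+h^{j+1})\le\frac{B(2h^j)+B(2h^{j+1})}2\le\frac{f(h^j)+f(h^{j+1})}4 .$$

So $f(h^{j+1})\le f(h^j)/3$. On $\ker A$ we have $n^{-2}\|h\|_2\le f(h)\le2\sqrt n\|h\|_2$, which gives the rate in (b).

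Since $N$ is differentiable at $x$, eventually $\|g^j-g\|_2\le n^{-2}$. The first inequality above then puts $h^{j+1}$ in $E$, so $h^{j+1}=0$. This proves (b). Every stationary point gives a constant run of the algorithm, so (a) follows.

Let $x+h$ be stationary for the penalized problem, with subgradient $g'\in\partial N(x+h)$. Then

$$\|x+h\|_1-\|x\|_1+\|Ah\|_2^2/\mu\le\epsilon\langle g',h\rangle .$$

This gives $f(h)\le\epsilon\langle g'-g,h\rangle\le B(2h)$, so $h\in D$. It also gives $\|Ah\|_2^2\le2\mu\|h\|_1$. By compactness, $\|Ah\|_2\ge c_{A,x}\|h\|_2$ on $D$, and (c) follows.

It remains to estimate (11). Let $u=u^*+v$ with $\sigma u\in E$ and $\|u\|_2\le\|\xi\|_2$. By (12), on $\mathcal E$,

$$2\langle\xi,u\rangle-\|u\|_2^2-H_{K_w}^2\le-\|v\|_2^2+\frac{8\tau}\sigma B(2\sigma u)-\frac\tau\sigma R(\sigma u)+\frac{4\tau\|\xi\|_2}{n^2}.$$

Since $u_i^*\le\xi_i$ on $S$, each index counted by $Y(\sigma)$ contributes at least $v_i^2/2+2\tau(1-v_i)_+\ge c_1$ to $\|v\|_2^2/2+\tau R(\sigma u)/\sigma$. So the right side is at most $Q(\sigma)-c_1Y(\sigma)+4\tau n^{-2}\|\xi\|_2$. Now use (5) and (11). □

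**Proof of Theorem 2.4**

Take $\gamma_0\le1/2$, so that $\kappa\ge k/2$. Let $x_{(1)}>\dots>x_{(k)}$ be the nonzero entries. Put $\bar x=(x_{(q)}+x_{(q+1)})/2$ and $d_i=|x_i-\bar x|$.

The function $q\bar x+\sum_i(|z_i|-\bar x)_+$ majorizes $N(z)$, and has the same value and gradient at $x$. So $B(h)\le2\sum_i(|h_i|-d_i)_+$. Also $B(h)\le2\sqrt q\|h\|_2$. Include $\|\xi\|_2\le2\sqrt n$ in $\mathcal E$. On $\mathcal E$, maximizing over $v$ gives

$$Q(\sigma)\le C\sum_{i=1}^n\Big(|\xi_i|+C-\frac{d_i}{2\sigma}\Big)_+,\qquad Q(\sigma)\le C\sqrt{qn}.\tag{18}$$

For small $\gamma_0$, the second bound is typically below $c_1Y(1)$. We include this event in $\mathcal E$, so that only $\sigma\le1$ matters.

Fix a large $\Lambda$. The constants below do not depend on it. Since $p>0$, we have $P(\Lambda)<1$. If $q\le(1-P(\Lambda))k/2$, the event $x_{(q+1)}\ge\Lambda$ is typical, and we include it in $\mathcal E$ as well.

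By concavity, $P(a)-P(a')\le(a-a')/\Lambda$ whenever $a\ge\Lambda$ and $0\le a'\le a$. The variables $U_{(j)}=1-P(x_{(j)})$ are uniform order statistics. On $\mathcal E$, for $l\ge1$,

$$d_{(q+l)}\ge\tfrac\Lambda2\big(U_{(q+l)}-U_{(q)}\big),\qquad d_{(q+1-l)}\ge\tfrac\Lambda2\big(U_{(q+1)}-U_{(q+1-l)}\big),$$

and $d_i\ge\Lambda$ off $S$. Insert these lower bounds in (18), which splits the sum into three parts.

Uniform spacings are exchangeable, so each of the two sequences of differences has the law of an initial segment of $(U_{(l)})$. Hence each of the three parts is stochastically smaller than

$$\tilde Q(\sigma)=C\sum_{i=1}^n\Big(|\xi_i|+C-\frac{\Lambda U_i}{4\sigma}\Big)_+,$$

where the $U_i$ are independent and uniform. Integrating over each $U_i$ gives $\mathbb E\tilde Q\le\log\mathbb Ee^{\tilde Q}\le Cn\sigma/\Lambda$.

Use $a_+\le6e^{a/6}$ and Hölder's inequality with exponents $6,6,6,2$. For $\sigma\le1$ and $\Lambda\ge\Lambda_0(p,\rho)$,

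$$\mathbb E\,\mathbf 1_{\mathcal E}\big(Q(2\sigma)-c_1Y(\sigma)\big)_+\le6\big(\mathbb Ee^{\tilde Q(2\sigma)}\;\mathbb Ee^{-c_1Y(\sigma)/3}\big)^{1/2}\le6e^{-cn\sigma}.$$

The left side is also at most $Cn\sigma/\Lambda$. Sum the smaller of these two bounds over $\sigma=2^{-j}$, $j\ge1$. By monotonicity and Lemma 6.2,

$$\limsup_{n\to\infty}\mathbb E(M_{\rm al}-M_{\rm st})\le C\,\frac{\log\Lambda}\Lambda .$$

Taking $\Lambda=\Lambda_0$ and $\gamma_0\le(1-P(\Lambda_0))/2$ proves the first claim. If $q=o(k)$, every large $\Lambda$ is admissible, so the expectation tends to zero. The statement about probabilities follows because $M_{\rm al}-M_{\rm st}$ is a nonnegative integer. □

**Proof of Proposition 2.5**

All probabilistic assertions in this proof hold with probability tending to one.

*Part 1.* Put $\alpha=1-\gamma$. The constants below do not depend on $\alpha$. Since $p$ is bounded, $F(x)\ge c\alpha^2k$. Let

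$$d=\lceil\sqrt\alpha\,k\rceil,\qquad m=q+d,\qquad j_0=\lfloor\tfrac14\log_2(1/\alpha)\rfloor .$$

We build a better feasible point by selecting $q$ columns greedily. First select the columns of the $m-2^{j_0}d$ largest entries of $x$, and project onto their orthogonal complement, which has dimension $2^{j_0}d$. The unselected entries are bounded for small $\alpha$, so the residual of $b$ has norm at most $Ck$.

Suppose that the current subspace has dimension $2e$. Scan fresh columns outside $S$, and select the first $e$ whose component along the current residual is at least $2^{13}$. Their other components are still independent Gaussians. So their sum has component at least $2^{13}e$ along the residual, and its remaining part in the current subspace has norm at most $2e$. Projecting out these columns halves the dimension and multiplies the residual norm by at most $2^{-12}$.

After $j_0$ stages we have selected $q$ columns. The dimension is $d$, and the residual has norm at most $C\alpha^3k$. At most $C\alpha^{1/4}k$ columns were scanned, so for small $\alpha$ there remain $4d$ fresh columns outside $S$.

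Their projections form a $d\times4d$ Gaussian matrix, whose least singular value is at least $\sqrt d/2$. They therefore represent the residual with coefficients of $l_1$ norm at most $C\alpha^3k$. This gives a feasible $z$ with $F(z)\le C\alpha^3k<F(x)$. Hence $M_{\rm gl}>q+\sqrt\alpha\,k$.

On the other hand, taking $\tau^2=2\log(1/\alpha)$ in (2) and using (6) gives $M_{\rm st}\le k+C\alpha\log(1/\alpha)k$. For small $\alpha$, the difference is of order $n$.

*Part 2.* Let $x=\mathbf 1_S$. Let $\operatorname{top}(h)$ be the sum of the $q$ largest signed entries of $h_S$, and put $\lambda(h)=-\frac1k\sum_{i\in S}h_i$. For small $h$,

$$F(x+h)-F(x)=\|h_{S^c}\|_1-k\lambda(h)-\epsilon\operatorname{top}(h).$$

Take $w=(1+\epsilon q/k)\mathbf 1_S$, and consider the convex cone $K'=\{h\in K_w:\operatorname{top}(h)\le q\lambda(h)\}$. Every vector of $K_w\setminus K'$ is a strict descent direction. So $M(K')<M(K_w)$ implies $M_{\rm gl}\ge M(K_w)$.

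Typically $\|\xi\|_2\le2\sqrt n$. Then every $u\in K'$ with $\|u\|_2\le\|\xi\|_2$ has $\lambda(u)\le C_1$, so fewer than $q$ entries of $u_S$ exceed $C_1$. But typically at least $c_2k$ entries of $u_S^*=\xi_S-\hat\tau w$ exceed $C_1+1$, where $c_2>0$ depends only on $\rho$.

For $\gamma<c_2/2$, (12) gives $\delta(K')\le\delta(K_w)-cn$. By Proposition 2.2, also $\delta(K_w)\ge\Delta(k)+cn$. Now apply (6). □

**Proof of Theorem 3.1**

*Upper bounds.* Put $\alpha=\min(r-1,1)$. Since $\|g\|_1\le k^{1/r}$, we have $\kappa\ge k/2$ for large $n$. The modulus of smoothness of $l_r$ is $O(t^{1+\alpha})$ [12, Section 1.e]. Together with the triangle inequality, this gives

$$B(h)\le\|x+h\|_r+\|x-h\|_r-2\|x\|_r\le C\|h\|_r\min\{1,\|h\|_r/\|x\|_r\}^{\alpha}.$$

Include in $\mathcal E$ the typical events $\|x\|_r\ge cn^{1/r}$ and $\|u^*\|_r\le Cn^{1/r}$. In the definition of $Q$, only vectors with $\|v\|_2^2\le C\|u^*+v\|_r$ can give a positive value. Since $\|v\|_r\le n^{(1/r-1/2)_+}\|v\|_2$, such vectors satisfy $\|v\|_r\le Cn^{1/r}$. Hence, on $\mathcal E$,

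$$Q(\sigma)\le Cn^{1/r}\min\{1,\sigma\}^\alpha .$$

Let $\vartheta=n^{1/r-\alpha}$, and cut $(0,\infty)$ at the points $2^j/n\le1$, $j\ge0$. On the first piece, $Q\le C\vartheta$. On the piece starting at $2^j/n$, we have $Q\le C\vartheta2^{j\alpha}$. On the same piece, Chernoff's bound gives $c_1Y\ge c2^j$ except with probability $e^{-c2^j}$.

If $r>r_*$, then $\vartheta\to0$. For large $n$, Lemma 6.2 gives

$$\mathbb E(M_{\rm al}-M_{\rm st})\le C\vartheta\Big(1+\sum_{j\ge0}2^je^{-c2^j}\Big)+O(1/n)=O(\vartheta).$$

If $r\le r_*$, then $\vartheta=n^{e_r}\ge1$ and $1-\alpha=2-r$. On the pieces with $2^{j(1-\alpha)}\le C\vartheta$, we have $Q\le C\vartheta^{1/(2-r)}$. The other pieces contribute $O(\vartheta)$ as before. This proves both upper bounds.

*Lower bound.* Let $r<r_*$. Since $p$ is bounded and has a finite $r$th moment, the event

$$\min_{i\in S}x_i\ge1/k,\qquad\|x\|_r\le Cn^{1/r}$$

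has probability bounded away from zero. Fix such an $x$. Put $\lambda(h)=-\langle w,h\rangle/k$ and $\beta=c_3n^{e_r-1}(\log n)^{1-r}$, and consider the pointed convex cone

$$K'=\{h\in K_{(1+\beta)w}:\|h_S\|_\infty\le\lambda(h)\log n\}.$$

A nonzero $h\in K'$ has $\lambda(h)>0$. Scale it so that $k\lambda(h)=1/\log n$. Then $R(h)=0$, $\|h\|_1\le3$ and $f_w(h)\le\beta/\log n$.

If $f_w(h)\le0$, then $F(x+h)\le F(x)$. Otherwise $\|h_{S^c}\|_1\ge1/\log n$, and

$$B(h)\ge\epsilon\big(\|x+h\|_r-\|x+h_S\|_r\big)\ge\frac{\epsilon\|h_{S^c}\|_r^r}{r\|x+h\|_r^{r-1}}\ge\frac{c\,n^{1/r-r}}{(\log n)^r}\ge\frac\beta{\log n}$$

for small $c_3$. Again $F(x+h)\le F(x)$. Therefore $M_{\rm gl}\ge M(K')$.

The projection $u^*$ of $\xi$ on $K_{(1+\beta)w}$ typically satisfies $\lambda(u^*)\ge c$ and $\|u_S^*\|_\infty\le C\sqrt{\log n}$, and then it lies in $K'$. So $\delta(K')\ge\delta(K_{(1+\beta)w})-O(1/n)$. The equality case of Theorem 2.1 and Proposition 2.2 now give

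$$\mathbb E(M_{\rm gl}-M_{\rm st}\mid x)\ge\Delta\big((1+\beta)^2\kappa\big)-\Delta(\kappa)-4\ge c\beta n-4 .$$

Since $\beta n\to\infty$, and $M_{\rm gl}\ge M_{\rm st}$ for all other $x$, averaging over $x$ completes the proof. □
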